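# On the Learnability of DNF Formulas of Small Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree of a boolean function is the largest number of terms in an irredundant sum of prime implicants that expresses it. Valiant claimed that DNF formulas can be learned with subset queries in time polynomial in the degree. Aizenstein and Pitt refuted his algorithm and asked whether another algorithm achieves the bound. We show that DNF is learnable in time polynomial in its degree if and only if it is learnable in time polynomial in its size. This holds in the exact and PAC models, with or without membership and subset queries. We then answer the question with both kinds of query allowed. Exact learning with DNF hypotheses requires time $2^{\Omega(\sqrt{d\log d})}$ for formulas of degree at most $d$ over $d$ variables. PAC learning with DNF hypotheses in time polynomial in the degree is possible if and only if NP = RP. With arbitrary circuits as hypotheses it is impossible if local pseudorandom generators of quadratic stretch exist. Two positive results mark the limits of this hardness. We locate the threshold at which formulas with dissimilar terms become learnable, and we prove Valiant's claim for the revised notion of degree that he proposed in 1993.

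**Keywords:** DNF formulas, prime implicants, subset queries, exact learning, PAC learning

## 1. Introduction

The paper that introduced PAC learning (Valiant, 1984) also proposed an algorithm for arbitrary DNF formulas. The algorithm uses subset queries, which ask whether a term implies the target, to turn each positive example into a prime implicant. Its running time was claimed to be polynomial in the *degree* of the target, the length of the longest reduced formula equivalent to it. The idea is appealing. If every irredundant way of writing a function is short, a learner should not have to search for a good one.

Aizenstein and Pitt (1995) showed that the claim fails for this algorithm and for a class of randomized variants. They also observed that their counterexample is easy for a learner that consults many examples before generalizing any of them. Valiant's bound might therefore still be attainable, and they left three questions open.

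1. Can some algorithm learn DNF in time polynomial in the degree, using subset or membership queries if necessary?
2. Is the degree polynomial in the size of the smallest equivalent formula, at least when that size is polynomial in the number of variables?
3. Does the claim hold if the degree is redefined, as Valiant suggested in 1993, to be the length of the longest reduced formula that *implies* the target?

We address all three. Our main result concerns the first: small degree is of no help to any learner. We give a randomized reduction from learning arbitrary DNF formulas to learning *rigid* ones, which have only one reduced form, so that their degree equals their size (Theorem 1). The reduction needs no assumption and remains valid in the presence of subset queries. It leads to an unconditional negative answer in the exact model with DNF hypotheses (Theorem 2). In the PAC model the answer is negative for DNF hypotheses unless NP = RP (Theorem 3), and for circuit hypotheses if local pseudorandom generators of quadratic stretch exist (Theorem 4).

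The reduction also bears on the positive result of Aizenstein and Pitt. They learn most DNF formulas by showing that, typically, *every* assignment satisfying a term reveals that term when its bits are flipped one at a time. In our hard formulas *almost every* such assignment does so. The relevant parameter is the separation $L$: any two terms either conflict in two variables, or each has $L$ variables that the other lacks. We show that $L$-separated formulas over $n$ variables are learnable in polynomial time with membership and equivalence queries when $L=\Omega(n)$ (Theorem 5). When $L=o(n)$, they are learnable in polynomial time only if all DNF formulas are (Corollary 2).

The answer to the second question is no (Proposition 1). The answer to the third is yes, because the number of prime implicants is at most quadratic in the revised degree (Theorem 6).

Later work on general DNF has measured the target by its size. Hellerstein et al. (2012) learn $s$-term formulas with DNF hypotheses in time $2^{O(\sqrt{n\log s}\,\log n)}$. Alman et al. (2025) achieve time $\mathrm{poly}(n)2^{\tilde O(\sqrt s)}$ with membership queries and more general hypotheses. Lower bounds for DNF hypotheses were proved for equivalence queries alone (Angluin, 1990; Hellerstein et al., 2012), for membership and equivalence queries when the hypotheses are not much larger than the target (Hellerstein & Raghavan, 2005), and for the PAC model assuming NP $\ne$ RP (Alekhnovich et al., 2008; Feldman, 2009). Cryptographic evidence against arbitrary hypotheses comes from Angluin and Kharitonov (1995) and Daniely and Vardi (2021). These lower bounds do not address the degree or subset queries.

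Section 2 gives definitions. The negative results are in Section 3, and the positive results are in Section 4.

## 2. Definitions

A *term* is a conjunction of literals on distinct variables, and a *DNF formula* is a disjunction of terms. We write conjunction as a product and disjunction as a sum, and we treat terms and formulas as sets when convenient. An *implicant* of $f$ is a term that implies $f$. It is *prime* if no proper subset of it is an implicant. A set of terms is *irredundant* if each member is satisfied by an assignment that satisfies no other member. A formula is *reduced* if it is an irredundant set of its own prime implicants.

The *size* of a function is the least number of terms in a DNF formula for it. Its *degree* is the greatest number of terms in a reduced formula for it. A formula is *rigid* if it is the only reduced formula for its function.

Following Aizenstein and Pitt, let $\mathrm{sensitive}(a)$ be the set of literals true under the assignment $a$ whose flipping changes the value of $f$. If $a$ satisfies a term $t$ of $f$, then $\mathrm{sensitive}(a)\subseteq t$. When equality holds we say that $a$ *reveals* $t$.

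The *distance* between two terms is the number of variables that they contain with opposite signs. A formula is *$L$-separated* if, for any two distinct terms at distance at most 1, each contains at least $L$ variables absent from the other. The distance-2 formulas of Aizenstein and Pitt, in which all distances are at least 2, are $L$-separated for every $L$.

We write $\log$ for the logarithm to base 2.

### 2.1. The learning models

A learner is a randomized algorithm. It is given the number $n$ of variables and a bound on the size of the target $f$, or on its degree when that is the parameter. Its running time counts every bit that it writes.

In the *exact* model (Angluin, 1988) the learner proposes hypotheses in equivalence queries. It succeeds when a hypothesis is equivalent to $f$. Otherwise it receives an arbitrary assignment on which the two differ.

In the *PAC* model (Valiant, 1984) the learner is given $\epsilon>0$ and labeled examples from an unknown distribution. It succeeds if its output has error at most $\epsilon$ under that distribution. In time bounds for the exact model we take $\epsilon=1$.

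Unless stated otherwise, success must have probability at least $2/3$. Any constant probability can be amplified at polynomial cost (Haussler et al., 1991).

A *membership query* asks for $f(a)$. A *subset query* asks whether a term is an implicant of $f$. Membership queries are subset queries about terms with $n$ literals. Asking whether a DNF formula implies $f$ amounts to one subset query for each of its terms.

A *setting* consists of three choices:

- the model, exact or PAC;
- the additional queries: none, membership, or subset;
- the hypotheses, either DNF formulas or boolean circuits.

Only the running time limits the size of a hypothesis.

## 3. Small degree does not make DNF easier to learn

Section 3.1 relates separation to degree. Section 3.2 embeds an arbitrary formula in a separated one, and Section 3.3 shows that a learner for the new formula can be run with access only to the old one. Sections 3.4 and 3.5 derive the lower bounds.

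### 3.1. Separated formulas are rigid

**Lemma 1.** *Let $a$ satisfy a term $t$ of $f$. Suppose that every other term at distance at most 1 from $t$ has a literal that is false under $a$ and whose variable is absent from $t$. Then $a$ reveals $t$.*

**Proof:** Flip one variable of $t$. This falsifies $t$. Each other term at distance at most 1 keeps its false literal. A term at distance at least 2 had two false literals and keeps one. So the value of $f$ becomes 0. ∎

**Lemma 2.** *In an $L$-separated formula with at most $s$ terms, each term is revealed by all but a fraction $(s-1)2^{-L}$ of its satisfying assignments. If $s\le2^L$, the formula is rigid.*

**Proof:** Choose $a$ uniformly among the assignments satisfying $t$. Each other term violates the condition of Lemma 1 with probability at most $2^{-L}$. This proves the first statement.

If $s\le 2^L$, every term $t$ is revealed by some $a$. An implicant satisfied by $a$ must contain all of $t$, since otherwise we could flip a sensitive variable without leaving the implicant. Hence $t$ is prime and is the only prime implicant satisfied by $a$. It follows that $f$ is reduced, and that every sum of prime implicants equivalent to $f$ contains all the terms of $f$. Any further term would be redundant. ∎

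### 3.2. The construction

Let $f=t_1+\cdots+t_s$ be a formula over $x=(x_1,\ldots,x_n)$. It is easy to make $f$ rigid by attaching a fresh variable to each term, as in the counterexample of Aizenstein and Pitt. But then a learner can switch off all terms except one and read it. We instead attach a long random monotone term to each $t_i$. We also add *guard* terms, which make the formula true whenever a few of the new variables, but at least one, are 0. To get past the guards a learner must set many new variables to 0, and this almost surely switches off every $t_i$.

Fix positive integers $K\ge2$, $r$, and $L$, and put

$$m=8KL,\qquad J=\lceil 3\cdot4^{r/K}\ln m\rceil,\qquad S=s+mJ.\tag{1}$$

Introduce variables $y=(y_1,\ldots,y_m)$, and make the following independent choices.

- For $v\le m$ and $j\le J$, the monotone term $B_{v,j}$ contains each $y_u$ with $u\ne v$ with probability $1/K$.
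- For $i\le s$, the monotone term $Y_i$ contains each $y_u$ with probability $1/2$.

Define

$$g(x,y)=\sum_{v=1}^{m}\sum_{j=1}^{J}\bar y_vB_{v,j}\;+\;\sum_{i=1}^{s}Y_i\,t_i .$$

The terms in the first sum are the guards. Writing $\mathbf 1$ for the all-ones assignment to $y$, we have $g(x,\mathbf 1)=f(x)$. If $f$ has fewer than $s$ terms, we use correspondingly fewer $Y_i$.

Call the guards *complete* if every assignment to $y$ with at least one and at most $r$ zeros satisfies a guard.

**Lemma 3.** *The guards are complete with probability at least $1-2/m^2$. The formula $g$ is $L$-separated with probability at least $1-S^2e^{-L/4}$.*

**Proof:** Fix an assignment with $z$ zeros, where $1\le z\le r$. There are $zJ$ guards whose negated variable is one of these zeros. Each is satisfied, independently, with probability $(1-1/K)^{z-1}\ge4^{-r/K}$. So none is satisfied with probability at most $\exp(-zJ4^{-r/K})\le m^{-3z}$. There are at most $m^z$ such assignments, and $\sum_{z\ge1}m^{-2z}\le2/m^2$.

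Now fix an ordered pair $t,t'$ of the listed terms of $g$. At least $m-2$ of the $y$ variables are negated in neither. Each of these, independently, occurs in $t'$ and not in $t$ with probability at least $1/(2K)$. The expected number that do so is at least $(m-2)/(2K)\ge2L$. By the Chernoff bound, the number is below $L$ with probability at most $e^{-L/4}$. There are at most $S^2$ pairs. ∎

### 3.3. The reduction

Given a learner $A$, the algorithm in Figure 1 learns $f$ by pretending that the target is $g$. It cannot construct $g$, since it does not know the $t_i$. In fact it never draws the $Y_i$, which appear only in the analysis.

> **simulate-$A$**
>
> 1. Draw the guards and run $A$ on the variables $(x,y)$.
> 2. When $A$ requests an example, obtain an example $x$ of $f$ and return $(x,\mathbf 1)$ with the same label.
> 3. When $A$ asks an equivalence query $h(x,y)$, ask $h(x,\mathbf 1)$. Halt if it is correct. Otherwise turn the counterexample $x$ into $(x,\mathbf 1)$ and return it.
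> 4. When $A$ asks a subset or membership query, write it as a term $t_xt_y$, with $t_x$ over $x$ and $t_y$ over $y$. Let $y^*$ assign 1 to exactly the variables unnegated in $t_y$. While $y^*$ satisfies a guard $\bar y_vB_{v,j}$, set $y^*_v$ to 1.
>    - (a) If $y^*$ falsifies $t_y$, answer "yes."
>    - (b) Otherwise, if $y^*=\mathbf 1$, ask whether $t_x$ implies $f$ and return the answer.
>    - (c) Otherwise, answer "no."
> 5. When $A$ outputs $h(x,y)$, output $h(x,\mathbf 1)$.

*Figure 1.* Algorithm simulate-$A$

A membership query of $A$ produces only a membership query in step 4(b). Also, fixing $y$ in a DNF formula leaves a DNF formula with no more terms. So simulate-$A$ works in the same setting as $A$.

**Lemma 4.** *Suppose that $A$ learns, in time $\tau$, all rigid $L$-separated formulas with at most $S$ terms over $n+m$ variables, and that*

$$S^2e^{-L/4}\le\tfrac1{20},\qquad \tau s2^{-r}\le\tfrac1{20}.\tag{2}$$

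*Then simulate-$A$, with $A$ stopped after $\tau$ steps, learns every formula with at most $s$ terms over $n$ variables with probability at least $1/2$. It asks at most $\tau$ queries and runs in time polynomial in $\tau$, $S$, and $n$.*

**Proof:** The resource bounds are immediate. Fix $f$ and its oracles. We determine when the answers given to $A$ are correct for $g$.

Steps 2 and 3 are always correct, because $g(x,\mathbf 1)=f(x)$.

Consider step 4. The final $y^*$ satisfies no guard. Moreover, any $y$ that satisfies $t_y$ and no guard has $y\ge y^*$ coordinatewise. This is true initially. It remains true through the loop, because if $y^*$ satisfies $B_{v,j}$ then so does $y$, which forces $y_v=1$.

In case (a), $y^*$ assigns 1 to a variable negated in $t_y$. So every $y$ satisfying $t_y$ satisfies a guard, and "yes" is correct. In case (b), $\mathbf 1$ is the only assignment that satisfies $t_y$ and no guard. So $t_xt_y$ implies $g$ exactly when $t_x$ implies $f$. In case (c), the answer is correct whenever $y^*$ satisfies none of the $Y_i$, since then $g(x,y^*)=0$ for all $x$.

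If the guards are complete, the assignment $y^*$ in case (c) has more than $r$ zeros. The whole run of simulate-$A$ is independent of the $Y_i$. Conditioned on the run, each such $y^*$ therefore satisfies some $Y_i$ with probability at most $s2^{-r}$. Thus the probability that any answer is incorrect for $g$ is at most $2/m^2+\tau s2^{-r}\le1/10$.

Condition (2) gives $S\le 2^L$. By Lemmas 2 and 3, $g$ is rigid and $L$-separated except with probability $1/20$. For each such $g$, consider the oracle that gives the simulated answers as long as they are correct, and arbitrary correct answers afterward. Against this oracle $A$ fails with probability at most $1/3$.

If $A$ succeeds and no simulated answer was incorrect, then simulate-$A$ succeeds. Its failure probability is therefore at most $1/10+1/20+1/3<1/2$. ∎

**Theorem 1.** *Fix a setting and an integer $a\ge1$. Suppose that, for all sufficiently large $n$, an algorithm learns the rigid $n/(73a)$-separated formulas with at most $s$ terms over $n$ variables in time $(ns/\epsilon)^a$. Then all DNF formulas are learnable in that setting in time polynomial in $n$, their size, and $1/\epsilon$.*

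**Proof:** Given $n$, $s$, and $\epsilon$, choose

$$K=9a,\qquad L=\max\{n,s,\lceil1/\epsilon\rceil,L_0\},\qquad r=K\lceil\log L\rceil,$$

where $L_0$ is a large constant. Then $n+m\le73aL$, so the given algorithm applies to rigid $L$-separated formulas over $n+m$ variables.

Since $4^{r/K}\le4L^2$, equation (1) gives $S=O(L^3\log L)$. For large $L_0$ we have $S\le L^4$ and $n+m\le L^2$, so the algorithm takes time $\tau\le L^{7a}$. Hence $\tau s2^{-r}\le L^{7a+1-9a}\le1/L$, and both parts of (2) hold. Apply Lemma 4 and amplify the success probability. ∎

**Corollary 1.** *In every setting, DNF is learnable in time polynomial in $n$, $1/\epsilon$, and the degree if and only if it is learnable in time polynomial in $n$, $1/\epsilon$, and the size.*

**Proof:** The degree of a rigid formula is its number of terms, so Theorem 1 gives one direction. The other holds because the size is at most the degree. ∎

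### 3.4. The exact model

To apply the reduction we need lower bounds for general DNF that survive subset queries. In the exact model we answer all queries according to a fixed function $\varphi$ that has no small DNF formula, and show that some small formula is consistent with the answers. This form of argument is due to Hellerstein et al. (1996).

We use the following theorem of Gallager (1963) on low-density parity-check codes. There is a constant $0<\gamma<1$ such that, for every sufficiently large multiple $\ell$ of 6, some system of $\ell/2$ parity checks, each on six coordinates, defines a linear code $C\subseteq\{0,1\}^\ell$ whose nonzero words all have at least $\gamma\ell$ ones. The dimension of $C$ is at least $\ell/2$.

Let $b$ be a large multiple of 6, and put $q=b\lceil\log b\rceil$ and $\ell=qb$. For each $j\le q$ we use a block of variables $w_{j,1},\ldots,w_{j,b}$ and $u_{j,1},\ldots,u_{j,b-1}$. With the conventions $u_{j,0}=1$ and $u_{j,b}=0$, define $e(u)\in\{0,1\}^\ell$ by

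$$e(u)_{j,k}=u_{j,k-1}\oplus u_{j,k}.$$

Call $u$ *ordered* if $u_{j,1}\ge\cdots\ge u_{j,b-1}$ for all $j$. The map $e$ is a bijection from the ordered $u$ to the $b^q$ vectors with exactly one 1 in each block. Put

$$P=\{(u,e(u)):u\text{ ordered}\},\qquad Z=\{(u,e(u)\oplus c):u\text{ ordered},\ c\in C\setminus\{0\}\}.$$

Let $\varphi(u,w)$ be 0 on $Z$ and 1 elsewhere. Any additional variables are ignored.

**Lemma 5.** *Every DNF formula for $\varphi$ has at least $\exp(q/2)$ terms.*

**Proof:** Let $t$ be an implicant of $\varphi$ satisfied by some $(u,e(u))\in P$. If $t$ contained fewer than $\ell/2$ of the $w$ variables, some nonzero $c\in C$ would vanish on all of them. Then $t$ would be satisfied by $(u,e(u)\oplus c)\in Z$. So, if $t$ contains $k_j$ of the $w$ variables of block $j$, we have $\sum_j k_j\ge\ell/2$.

The fraction of the $b$ unit vectors that satisfy these $k_j$ literals is at most $\max\{1/b,\,1-k_j/b\}\le\exp(-k_j/b)$. Hence $t$ covers at most a fraction $\exp(-\ell/(2b))=\exp(-q/2)$ of $P$. A formula for $\varphi$ must cover all of $P$. ∎

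**Lemma 6.** *There is a random formula $f$ with at most $2^{18}\ell$ terms such that $\varphi$ implies $f$ with probability $1-o(1)$, and each fixed assignment in $Z$ satisfies $f$ with probability at most $\ell2^{-\gamma q/8}$.*

**Proof:** First cover exactly the assignments outside $P\cup Z$. Fewer than $\ell$ terms $\bar u_{j,k}u_{j,k+1}$ express that $u$ is not ordered. Each parity check on $w\oplus e(u)$ involves at most 18 variables, so at most $2^{17}\ell$ terms express that some check fails.

Now add $\ell$ independent random terms. Each contains every literal $\bar w_{j,k}$ independently with probability $1-\ell^{-1/(4q)}$. A vector $w$ with $z$ ones satisfies such a term with probability $\ell^{-z/(4q)}$.

On $P$ we have $z=q$. So some point of $P$ is left uncovered with probability at most $b^q\exp(-\ell^{3/4})$. This tends to 0, because $\ell\ge b^2$ and $q\ln b=O(b\log^2b)$.

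On $Z$ we have $z\ge\gamma\ell-q\ge\gamma\ell/2$. So a fixed point of $Z$ is covered with probability at most $\ell\cdot\ell^{-\gamma b/8}\le\ell2^{-\gamma q/8}$. ∎

**Lemma 7.** *Let $b$ be sufficiently large, $n\ge2\ell$, and $Q=2^{\gamma q/16}$. No algorithm that asks at most $Q$ subset and equivalence queries, using DNF hypotheses of at most $Q$ terms, learns every formula with at most $2^{18}\ell$ terms over $n$ variables with probability $1/2$ or more.*

**Proof:** Fix the coins of the algorithm and answer its queries according to $\varphi$. With each "no" to a subset query, record the first assignment in $Z$ that satisfies the queried term. By Lemma 5 no hypothesis equals $\varphi$. Answer each equivalence query with the first assignment on which the hypothesis and $\varphi$ differ, and record it if it lies in $Z$.

At most $Q$ assignments are recorded. Draw $f$ from Lemma 6, independently of the run. With probability at least $1-o(1)-Q\ell2^{-\gamma q/8}=1-o(1)$, $\varphi$ implies $f$ and $f$ is 0 on every recorded assignment. In that event all the answers were correct for $f$, and the algorithm has not succeeded.

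Give each $f$ the oracle that uses the above answer whenever it is correct for $f$. Averaging over the coins and over $f$ shows that some $f$ is learned with probability $o(1)$. ∎

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all sufficiently large $d$. Every algorithm that exactly learns the rigid formulas with at most $d$ terms over $d$ variables, using membership queries, subset queries, and equivalence queries with DNF hypotheses, takes time more than $2^{c\sqrt{d\log d}}$.*

**Proof:** Let $b$ be the largest multiple of 6 for which $2^{19}\ell\le d$. Then $q=\Theta(\sqrt{d\log d})$. Suppose that an algorithm $A$ takes time $\tau\le2^{\gamma q/16}$.

In (1), take $s=2^{18}\ell$, $K=r=q$, and $L=\lceil\sqrt b\,\rceil$. Then $mJ=O(q\sqrt b\log b)\le\ell$. So $S\le d$, and $n=d-m$ is at least $2\ell$. Both parts of (2) hold for large $b$. By Lemma 4, simulate-$A$ is an algorithm of the kind excluded by Lemma 7. ∎

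The algorithm of Hellerstein et al. (2012) learns these formulas in time $2^{O(\sqrt{d\log d}\,\log d)}$. So the exponent in Theorem 2 is optimal to within a factor $O(\log d)$.

### 3.5. The PAC model

In this model a lower bound requires an assumption, as Theorem 3 shows. Both proofs below use targets whose negative examples can be listed in polynomial time. A subset query is then answered by checking whether any listed assignment satisfies the term.

The first proof adapts the graph product of Alekhnovich et al. (2008). The idea of adding terms so that queries can be answered is from Feldman (2009). We use the theorem of Zuckerman (2007) that, for every $\eta>0$, it is NP-hard to approximate the chromatic number of an $N$-vertex graph within a factor $N^{1-\eta}$.

**Theorem 3.** *DNF is PAC-learnable with membership and subset queries and DNF hypotheses, in time polynomial in $n$, $1/\epsilon$, and the degree, if and only if NP = RP.*

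**Proof:** If NP = RP, we can find a formula with at most $d$ terms consistent with a sample whenever one exists. This suffices for learning (Blumer et al., 1987).

Conversely, suppose that a learner exists. By Corollary 1, for some integer $a\ge 1$ there is one that learns $s$-term formulas in time $(ns/\epsilon)^a$. Put $k=18a$. We first show how to find an independent set of $\sqrt N$ vertices in a large $N$-vertex graph whose chromatic number $\chi$ satisfies $\chi^k\le N$. We may assume that the graph has an edge.

Use $k$ blocks of $N$ variables, and read each block as a set of vertices. Let $P$ consist of the $N^k$ assignments in which every block is a single vertex. Let $Z$ consist of those in which one block is an edge and the others are single vertices. Then $|Z|\le kN^{k+1}/2$. Let $f$ be 0 exactly on $Z$.

The assignments outside $P\cup Z$ are those with an empty block, a block with at least three vertices, a block containing two nonadjacent vertices, or two blocks with at least two vertices each. They are expressed by $O(k^2N^4)$ terms. To cover $P$, fix an optimal coloring. For each sequence of $k$ colors, take the term saying that block $j$ contains no vertex outside the $j$th color, for every $j$. These $\chi^k$ terms avoid $Z$. So $f$ has size at most $N^5$.

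Run the learner with $\epsilon=1/(8kN)$ on the equal mixture of the uniform distributions on $P$ and $Z$. Suppose that it succeeds, with a hypothesis $h$ of at most $N^{8a}$ terms. Call $(v_1,\ldots,v_k)\in P$ *good* if $h$ accepts it and rejects every assignment obtained by enlarging one $v_j$ to an edge. The hypothesis errs on at most $N^k/4$ points of $P$. It errs on at most $N^k/8$ points of $Z$, each of which spoils two points of $P$. Hence at least $N^k/2$ points are good, and some term $t$ of $h$ covers at least $N^{k-9a}=N^{k/2}$ of them.

Let $V_j$ be the set of vertices whose singletons satisfy the literals of $t$ in block $j$. Let $I_j$ be the set of vertices in $V_j$ with no neighbor in $V_j$. This is an independent set. If $v_j$ and a neighbor both lie in $V_j$, then $t$ has no unnegated literal in block $j$, and the edge joining them also satisfies its literals there. So every good point covered by $t$ lies in $I_1\times\cdots\times I_k$, and some $I_j$ has at least $\sqrt N$ vertices. We find it by trying all $t$ and $j$. Repetition makes the failure probability exponentially small.

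Now take a graph with $M$ vertices and $\chi\le M^{1/(2k)}$. Remove independent sets in this way until fewer than $\sqrt M$ vertices remain. This yields a coloring with at most $M^{3/4}+M^{1/2}$ colors. For graphs with larger $\chi$, any coloring with at most $M$ colors is within a factor $M^{1-1/(2k)}$ of optimal. We thus have a randomized polynomial time approximation within $M^{1-1/(2k)}$. By Zuckerman's theorem NP $\subseteq$ BPP, which implies NP = RP (Ko, 1982). ∎

For circuit hypotheses we use a standard cryptographic assumption (see Ishai et al., 2008). A *local pseudorandom generator of quadratic stretch* is a family $G_N:\{0,1\}^N\to\{0,1\}^{N^2}$ with two properties. Each output bit depends on a bounded number of input bits. Also, every polynomial size circuit family distinguishes the output on a random seed from a uniform string with advantage at most $N^{-\omega(1)}$.

The proof combines the terms with which Daniely and Vardi (2021) look up seed bits and the terms with which Angluin and Kharitonov (1995) check a computation.

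**Theorem 4.** *If a local pseudorandom generator of quadratic stretch exists, then DNF is not PAC-learnable in time polynomial in $n$, $1/\epsilon$, and the degree, even with membership queries, subset queries, and circuit hypotheses.*

**Proof:** Otherwise Corollary 1 gives a learner for $s$-term formulas with time $(ns/\epsilon)^a$, for an integer $a\ge1$. Put $k=9a$, and let $N$ be a large power of 2.

Split $G_N(z)$ into $N$ seeds and apply $G_N$ to each, continuing for $k$ levels in all. The result is a string $F(z)$ of $N^{k+1}$ bits. It is pseudorandom by the hybrid argument of Goldreich, Goldwasser, and Micali (1986), since $G_N$ is applied only polynomially many times.

Each bit of $F(z)$ is a function of $\kappa$ positions of $z$, not necessarily distinct, for a constant $\kappa$. Given an index $i$, these positions and the truth table of the function can be found by a constant number of lookups in the description of $G_N$. That description has $N^2$ entries of $O(\log N)$ bits. So there is a circuit of fan-in two, independent of $z$ and with at most $N^3$ inputs and gates, that maps $i$ to the following outputs:

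- bits $p_{j,v}$, equal to 1 exactly when the $j$th position is $v$;
- the truth table bits $T_\beta$, for $\beta\in\{0,1\}^\kappa$.

Take one variable for each input and gate. Let $\alpha_i$ be the assignment recording the computation on $i$. Let $f_z$ consist of the at most $4N^3$ terms saying that some gate has the wrong value, together with the $2^\kappa$ terms

$$T_\beta\prod_{j=1}^{\kappa}\ \prod_{v:\,z_v\ne\beta_j}\bar p_{j,v}.$$

Then $f_z(\alpha_i)=F(z)_i$, and $f_z$ is 1 on all other assignments. It has at most $N^4$ terms.

Given a string $F$ of $N^{k+1}$ bits, run the learner for $N^{8a}$ steps with $\epsilon=1/4$. Give it examples $(\alpha_i,F_i)$ for uniform $i$, and answer its queries from the list $\{\alpha_i:F_i=0\}$. Accept if it outputs a circuit $h$ with $h(\alpha_i)=F_i$ for at least three quarters of the indices. This test has polynomial size.

If $F=F(z)$, the test accepts with probability at least $2/3$. If $F$ is uniform, a fixed circuit achieves this agreement with probability at most $\exp(-N^{k+1}/8)$. The learner has at most $2^{N^{9a}}$ possible outputs, so the test accepts with probability $o(1)$. This contradicts pseudorandomness. ∎

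### 3.6. Discussion

Corollary 1 would be immediate if the degree were polynomial in the size. It is not. Large gaps between the longest and shortest reduced formulas were studied by Vasil'ev (1963) and by Sasao and Butler (2001). The following variant of an example of Aizenstein and Pitt gives an exponential gap for formulas of linear size, which is the case that they singled out.

**Proposition 1.** *The following formula has $2k+1$ terms over $3k+1$ variables and degree at least $2^k$:*

$$f=v\prod_{i=1}^kx_ix_i'\;+\;\sum_{i=1}^k\bigl(\bar x_iy_i+\bar x_i'\bar y_i\bigr).$$

**Proof:** For $\beta\in\{0,1\}^k$ let

$$t_\beta=v\prod_{\beta_i=1}x_i'y_i\prod_{\beta_i=0}x_i\bar y_i .$$

An assignment satisfying $t_\beta$ satisfies the long term of $f$ if all the $x_i$ and $x_i'$ are 1, and a short term otherwise. So $t_\beta$ is an implicant.

An assignment is negative if all the $x_i$ and $x'_i$ are 1 and $v=0$. It is also negative if the only zero among them is $x_i$ and $y_i=0$, or is $x_i'$ and $y_i=1$. Deleting any literal from a short term or from a $t_\beta$ admits one of these assignments. So all these terms are prime.

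The short terms and the $t_\beta$ together express $f$. The assignment with $y=\beta$ and all other variables 1 satisfies only $t_\beta$ among them. Hence removing redundant terms leaves a reduced formula containing all $2^k$ terms $t_\beta$. ∎

## 4. Two conditions that do make DNF learnable

The formulas of Section 3 are hard despite having well separated terms and a unique reduced form. Here we show that a stronger version of either property suffices for learning. Section 4.1 treats linear separation, and Section 4.2 treats Valiant's revised degree.

### 4.1. Linearly separated formulas are learnable

The algorithm in Figure 2 is the distance-2 algorithm presented by Aizenstein and Pitt, who credit it to Angluin, with noise added to each positive counterexample. Random flips were used to isolate a term by Blum and Rudich (1995). Let $\lambda=\lceil\log2s\rceil$ and $\theta=\lambda/L$.

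> **learn-separated-DNF**
>
> 1. If $\theta>1/2$, query every assignment and propose the sum of the positive ones.
> 2. Otherwise set $H\leftarrow\emptyset$, and repeat until the equivalence query $H$ succeeds. Let $a$ be the counterexample.
>    - (a) If $H(a)=1$, delete from $H$ every term satisfied by $a$.
>    - (b) If $H(a)=0$, flip each bit of $a$ independently with probability $\theta$, obtaining $a'$. If $f(a')=1$, add $\mathrm{sensitive}(a')$ to $H$.

*Figure 2.* Algorithm learn-separated-DNF

**Theorem 5.** *Let $1\le L\le n$ and $s\ge2$ be given. The $L$-separated formulas with at most $s$ terms are exactly learnable, with membership queries and DNF hypotheses, in time $\mathrm{poly}(n)\,s^{O(n/L)}$.*

**Proof:** If $\theta>1/2$, then $2^n<2^{2\lambda n/L}\le(4s)^{2n/L}$, so step 1 meets the bound. Assume that $\theta\le1/2$.

In step 2(b), the assignment $a$ satisfies a term $t$ of $f$ that is not in $H$. The probability that no variable of $t$ is flipped is at least $(1-\theta)^n\ge4^{-\theta n}\ge(4s)^{-2n/L}$.

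Each literal on a variable outside $t$ is true under $a'$ with probability at most $1-\theta$. These variables are flipped independently of each other and of the variables in $t$. Given that $a'$ satisfies $t$, the condition of Lemma 1 therefore fails with probability at most $s(1-\theta)^L\le1/2$. So each execution of step 2(b) adds a new term of $f$ with probability at least $\pi=\frac12(4s)^{-2n/L}$.

Terms of $f$ are never deleted. Hence step 2(b) is executed at most $s/\pi$ times in expectation, and at most $3s/\pi$ times with probability at least $2/3$. Each execution adds at most one term, and each execution of step 2(a) deletes at least one. The number of iterations and the size of $H$ are then $O(s/\pi)$. Finally, a sensitive set is found with $n+1$ membership queries. ∎

**Corollary 2.** *Fix a setting with membership or subset queries.*

1. *If $L(n)=\Omega(n)$, the $L(n)$-separated formulas are learnable in polynomial time.*
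2. *If $L(n)=o(n)$, they are learnable in polynomial time if and only if all DNF formulas are. In the exact model with DNF hypotheses, they are not.*
3. *In the exact model with DNF hypotheses, the optimal exponent of $ns$ in the time needed to learn $cn$-separated formulas is $\Theta(1/c)$ as $c\to0$.*

**Proof:** The upper bounds follow from Theorem 5 and the standard replacement of equivalence queries by random examples (Angluin, 1988).

If $L(n)=o(n)$, then for every $a$ and all large $n$, the $n/(73a)$-separated formulas are $L(n)$-separated. Theorem 1 gives the equivalence. By Lemma 7, general DNF is not learnable in polynomial time in the exact model with DNF hypotheses. For the lower bound in part 3, combine this fact with Theorem 1 for $a=\lfloor1/(73c)\rfloor$. ∎

### 4.2. Valiant's revised claim is true

Let $d^*(f)$ be the size of the largest irredundant set of prime implicants of $f$. The set need not cover $f$. Its sum is a reduced formula that implies $f$, so $d^*(f)$ is at most Valiant's revised degree.¹

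**Theorem 6.** *Every boolean function $f$ has at most $d^*(2d^*-1)$ prime implicants, where $d^*=d^*(f)$.*

**Proof:** We may assume that $f$ is not identically 0. First, the prime implicants satisfied by any one assignment $a$ form an irredundant set. For such a term $t$, flip all variables of $a$ outside $t$. The result satisfies $t$. If it satisfies another such term $t'$, then $t'\subseteq t$, and so $t'=t$ by primality. Thus no assignment satisfies more than $d^*$ prime implicants.

Let $R$ be the number of prime implicants, and choose a satisfying assignment for each. Join two prime implicants when the assignment chosen for one satisfies the other. This graph has at most $R(d^*-1)$ edges, so its average degree is at most $2d^*-2$. By Turán's theorem it has an independent set of at least $R/(2d^*-1)$ vertices. The chosen assignments show that this set is irredundant. Hence $R/(2d^*-1)\le d^*$. ∎

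The exponent 2 cannot be lowered below $\log 3$. We always have $d^*\le2^n$, while some functions have $\Omega(3^n/n)$ prime implicants (see Chandra & Markowsky, 1978).

**Corollary 3.** *Valiant's algorithm, with any rule for ordering the variables, PAC-learns $f$ from $O((d^*)^2/\epsilon)$ examples, using at most $n$ subset queries per example. With equivalence queries in place of examples, it learns $f$ exactly after at most $2(d^*)^2$ counterexamples.*

**Proof:** The hypothesis is always a sum of prime implicants of $f$, so it errs only on positive assignments. Each example on which it errs adds a new prime implicant. By Theorem 6 this happens at most $2(d^*)^2$ times.

In the PAC model the error never increases. While it exceeds $\epsilon$, each example adds a new prime implicant with probability greater than $\epsilon$. So the expected number of examples needed is at most $2(d^*)^2/\epsilon$, and Markov's inequality completes the proof. ∎

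### 4.3. Limitations and implications of these results

Valiant's two notions of degree differ only in whether an irredundant set must cover the target, yet they behave very differently. A polynomial bound on all irredundant sets of prime implicants forces the function to have polynomially many prime implicants, and the greedy algorithm succeeds. A polynomial bound on the irredundant covers alone leaves the general DNF learning problem intact.

Theorem 2 is unconditional, but it concerns DNF hypotheses. The lower bound for circuit hypotheses rests on a cryptographic assumption. The reduction also does not simulate superset queries, which could locate the assignments where the terms $Y_it_i$ extend beyond the guards.

Finally, the reduction uses the fact that fixing variables can increase the degree: the rigid formula $g$ has the arbitrary formula $f$ as a restriction. This suggests an intermediate parameter, the largest degree of any restriction of the target. We do not know whether DNF is learnable with subset queries in time polynomial in that parameter.

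## Notes

1. The revised definition is recorded in Note 1 of Aizenstein and Pitt (1995). If the terms of the implying formula must be prime implicants of the target, the revised degree equals $d^*$. If they need only be prime implicants of their own sum, it is at least $d^*$. Corollary 3 covers both readings.

## References

Aizenstein, H., & Pitt, L. (1995). On the learnability of disjunctive normal form formulas. *Machine Learning*, 19:183–208.

Alekhnovich, M., Braverman, M., Feldman, V., Klivans, A., & Pitassi, T. (2008). The complexity of properly learning simple concept classes. *Journal of Computer and System Sciences*, 74:16–34.

Alman, J., Nadimpalli, S., Patel, S., & Servedio, R. (2025). Faster exact learning of $k$-term DNFs with membership and equivalence queries. arXiv:2507.20336.

Angluin, D. (1988). Queries and concept learning. *Machine Learning*, 2:319–342.

Angluin, D. (1990). Negative results for equivalence queries. *Machine Learning*, 5:121–150.

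Angluin, D., & Kharitonov, M. (1995). When won't membership queries help? *Journal of Computer and System Sciences*, 50:336–355.

Blum, A., & Rudich, S. (1995). Fast learning of $k$-term DNF formulas with queries. *Journal of Computer and System Sciences*, 51:367–373.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. (1987). Occam's razor. *Information Processing Letters*, 24:377–380.

Chandra, A., & Markowsky, G. (1978). On the number of prime implicants. *Discrete Mathematics*, 24:7–11.

Daniely, A., & Vardi, G. (2021). From local pseudorandom generators to hardness of learning. In *Proceedings of the 34th Conference on Learning Theory*.

Feldman, V. (2009). Hardness of approximate two-level logic minimization and PAC learning with membership queries. *Journal of Computer and System Sciences*, 75:13–26.

Gallager, R. (1963). *Low-Density Parity-Check Codes*. MIT Press.

Goldreich, O., Goldwasser, S., & Micali, S. (1986). How to construct random functions. *Journal of the ACM*, 33:792–807.

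Haussler, D., Kearns, M., Littlestone, N., & Warmuth, M. (1991). Equivalence of models for polynomial learnability. *Information and Computation*, 95:129–161.

Hellerstein, L., Kletenik, D., Sellie, L., & Servedio, R. (2012). Tight bounds on proper equivalence query learning of DNF. In *Proceedings of the 25th Conference on Learning Theory*. arXiv:1111.1124.

Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., & Wilkins, D. (1996). How many queries are needed to learn? *Journal of the ACM*, 43:840–862.

Hellerstein, L., & Raghavan, V. (2005). Exact learning of DNF formulas using DNF hypotheses. *Journal of Computer and System Sciences*, 70:435–470.

Ishai, Y., Kushilevitz, E., Ostrovsky, R., & Sahai, A. (2008). Cryptography with constant computational overhead. In *Proceedings of the 40th ACM Symposium on Theory of Computing*.

Ko, K. (1982). Some observations on the probabilistic algorithms and NP-hard problems. *Information Processing Letters*, 14:39–43.

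Sasao, T., & Butler, J. (2001). Worst and best irredundant sum-of-products expressions. *IEEE Transactions on Computers*, 50:935–948.

Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM*, 27:1134–1142.

Vasil'ev, Yu. L. (1963). On comparing the complexity of irredundant and minimal disjunctive normal forms (in Russian). *Problemy Kibernetiki*, 10.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–128.
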